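# Learning a Mapping from Its Output Distribution: Risk Bounds and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives samples of the inputs of an unknown mapping and, separately, samples of its outputs. This problem is usually considered ill-posed, since many mappings have the same output distribution. We show that an arbitrarily small random perturbation of the input density makes it well posed for all simple mappings at once. Almost surely, any two neural networks with the same output distribution compute the same function. For a fixed architecture with bounded weights, the risk is bounded by a power of the discrepancy alone. With smooth activations, distribution matching learns the mapping at rate $n^{-1/2+\epsilon}$. The mapping need not be invertible, and a bound of the same form holds when the outputs come from an unknown shift of the input distribution. We also determine how much smoothness is required. For a random density of smoothness $s$ in dimension $d$, all $C^r$ mappings are determined by their output distributions if $r>\max\{d,\,s+\frac{d+1}{2}\}$, and this fails below the threshold.

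## 1 Introduction

In unsupervised cross-domain mapping, an algorithm must learn a function $y$ without seeing any pair $(x,y(x))$. It receives a set of inputs and an unmatched set of outputs, and it trains a network whose outputs have the right distribution. Galanti and Wolf [1] analyzed several problems of this kind by means of discrepancy. Their risk bounds rely on source labels, or on a pretrained feature map that is shared by the two domains.

The basic question is whether small discrepancy can by itself imply small risk. In general it cannot, since composing $y$ with a transformation that preserves the input distribution leaves the data unchanged [4, 5]. Galanti, Wolf and Benaim [2] proposed an explanation for the success of these methods, called the *simplicity hypothesis*: the low-complexity mapping that matches the distributions is the correct one. They predicted that there are few density preserving mappings of low complexity. The later risk bound of [3] still contains, as one of its terms, the distance between different mappings that all fit the data.

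Known uniqueness results add information or restrict the mapping. The added information may be several corresponding pairs of distributions [6, 7], or an aligned pair together with a sparse Jacobian [8]. The mapping may be required to be monotone [9], linear [10], or an isometry [11]. In the last case, uniqueness is known for generic densities, without a rate.

As an example of what we prove, take the house prices considered in [1]. Suppose that we have a list of houses, and a list of prices of other houses from the same market. For almost every distribution of houses, the distribution of prices determines the price of each house, provided that the price is computed by a neural network or by a sufficiently smooth function. Thus one distribution on the line determines a function of $d$ variables.

Our main tool is smoothed analysis [12]. We multiply the input density by a random function that is close to $1$, and obtain three results.

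1. The risk is bounded by a power of the discrepancy, uniformly over any Lipschitz class of small metric entropy (Thm. 1). In this model, the simplicity hypothesis holds for all networks (Cor. 1), with polynomial sample complexity (Cor. 2).
2. Such a bound also holds for output-side domain adaptation, where the inputs that produced the outputs follow an unknown shifted distribution (Thm. 2).
3. Identifiability has a sharp smoothness threshold. It equals $\max\{d,s+\frac{d+1}{2}\}$ for arbitrary mappings, and $s+1+\frac{d-m}{2}$ for mappings of full rank into $\mathbb R^m$, $2\le m\le d$ (Thm. 3).

Several of the ideas have precedents. Goldwasser et al. [13] combine smoothed analysis with a union bound for finite families of translators between finite sets of texts. The passage from anti-concentration and nets to a Hölder inverse follows Hunt and Kaloshin [14]. Manring and Huang [15] use the contrast between a non-smooth density and a smooth map, for analytic diffeomorphisms and independent sources with kinks. Anderes and Stein [16] use a similar contrast for deformed random fields.

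## 2 Preliminaries

### 2.1 Learning from unpaired samples

Let $\mathcal X=[0,1]^d$. For $h:\mathcal X\to\mathbb R^m$ and a distribution $D$ over $\mathcal X$, let $h\circ D$ be the distribution of $h(x)$, where $x\sim D$. The risk is $R_D[h,y]=\mathbb E_{x\sim D}|h(x)-y(x)|$, where $|\cdot|$ is the Euclidean norm. A class $\mathcal H$ is *identifiable* under $D$ if $h\circ D=y\circ D$ implies $h=y$ for all $h,y\in\mathcal H$.

**Distances between distributions.** Let $W(D_1,D_2)=\sup_\theta|\mathbb E_{D_1}\theta-\mathbb E_{D_2}\theta|$, where $\theta$ ranges over the real 1-Lipschitz functions. We mostly use a weaker distance, also known as the max-sliced Wasserstein distance.

**Definition 1 (Sliced discrepancy).** For compactly supported distributions on $\mathbb R^m$,
$$\operatorname{sdisc}(D_1,D_2)=\sup_{|v|=1}W\big(\langle v,\cdot\rangle\circ D_1,\ \langle v,\cdot\rangle\circ D_2\big).$$

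This is at most the discrepancy $\operatorname{disc}_{\mathcal C}$ of [1] for the absolute loss, whenever $\mathcal C$ contains the 1-Lipschitz ridge functions. To see this, take the second classifier to be a large constant. Our upper bounds therefore hold for $\operatorname{disc}_{\mathcal C}$ as well. We also have
$$\operatorname{sdisc}(h\circ D,y\circ D)\le W(h\circ D,y\circ D)\le R_D[h,y]\le\|h-y\|_\infty. \tag{1}$$

**Generalization bounds.** For comparison, we recall the domain transfer bound of [1]. For an idempotent $y$ and hypotheses $h=g\circ f$, with $f$ fixed and $g$ uniformly Lipschitz, it reads
$$R_{D_1}[h,y]\lesssim R_{y\circ D_2}[h,\mathrm{Id}]+R_{D_1}[f\circ h,f]+\operatorname{disc}_{\mathcal H}(y\circ D_2,h\circ D_1)+\lambda. \tag{2}$$
Here $\lambda$ is an approximation error. The second term is what ties each input to its own output.

### 2.2 Perturbed distributions

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. For a dyadic cube $Q=x_Q+\ell(Q)[0,1]^d\subset\mathcal X$, let $\psi_Q(x)=\psi((x-x_Q)/\ell(Q))$.

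**Definition 2 (Perturbed distribution).** Let $p_0$ be a probability density on $\mathcal X$, let $s>0$, and let $0<\sigma\le(1-2^{-s})/2$. Take independent $\xi_Q$, uniform on $[-1,1]$, and put
$$G=\sum_Q\ell(Q)^s\xi_Q\psi_Q,\qquad p=p_0(1+\sigma G).$$
The perturbed distribution $D$ has density $p/\int p$.

We have $|\sigma G|\le\frac12$, so $\frac12\le\int p\le\frac32$. The function $G$ is bounded in $C^{s'}$ for every $s'<s$, uniformly in $\xi$. The perturbation can thus be made arbitrarily small, together with any given number of its derivatives.

### 2.3 Smoothness and complexity

Write $r=n+\gamma$, with $n$ an integer and $0<\gamma\le1$. The space $C^r$ consists of the functions with bounded derivatives up to order $n$ whose $n$-th derivatives are $\gamma$-Hölder. In particular, $C^1$ means Lipschitz. The Jacobian of $h$ is $\nabla h$.

**Definition 3 (Complexity).** A class has complexity $(P,a)$, where $P\ge1$ and $a>0$, if for every $0<\eta\le1$ it contains an $\eta$-net for $\|\cdot\|_\infty$ with at most $\exp(P\eta^{-a})$ elements.

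Consider a network with $P_0$ weights in $[-B,B]$, whose output is $\Lambda$-Lipschitz in the weights for the maximum norm. A grid of weights shows that it has complexity $(P,a)$ for *every* $0<a\le1$, with $P=P_0(\log(1+2B\Lambda)+1/a)$.

Positive constants $c,C$ may depend on $d,m,s,r,a,\psi$ and on the bounds $L,\nu$ below. We use three standard facts.

**(F1)** Every subset of the ball of radius $L$ in $C^r(\mathcal X;\mathbb R^m)$ has complexity $(C,d/r)$ [17].

**(F2)** If $r\ge1$ and $K\subset\mathcal X$ is a cube of side $\rho$, then
$$\operatorname{Lip}(f|_K)\le C\big(\rho^{-1}\operatorname{osc}_Kf+\rho^{r-1}\|f\|_{C^r}\big).$$
This follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree.

**(F3)** Let $A$ be a matrix with $n$ rows, and let $\xi$ have independent entries, uniform on $[-1,1]$. For every $u\ge0$ and every vector $v$,
$$\Pr\big(|A\xi|>C\|A\|(\sqrt n+u)\big)\le2e^{-u^2},$$
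$$\Pr\big(|A\xi-v|<\tfrac14\|A\|_{\rm HS}\big)\le2\exp\big(-c\|A\|_{\rm HS}^2/\|A\|^2\big).$$
See [18, Thm. 2.1 and Cor. 2.4]. By truncation, the first bound also holds for convergent series with countably many columns.

## 3 Domain transfer

In this section the learner receives $n$ independent samples from $D$ and $n$ independent samples from $y\circ D$, as in [2, 3]. The class $\mathcal H$ is fixed before the perturbation is drawn. The target $y$ may be chosen afterwards.

**Assumption 1.** The base density satisfies $p_0\ge\nu>0$ on $\mathcal X$.

**Assumption 2.** The class $\mathcal H$ lies in the ball of radius $L\ge1$ of $C^r(\mathcal X;\mathbb R^m)$, where $r\ge1$. It has complexity $(P,a)$ with $ab<1$, where $b:=s+d$.

No smoothness of $p_0$ is assumed. Networks with bounded weights satisfy Assumption 2 with $a$ arbitrarily small. For ReLU networks $r=1$. For smooth activations, such as tanh or GELU, every $r$ is allowed.

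### 3.1 Generalization bounds

We first show that a fixed pair of functions is separated with very high probability.

**Lemma 1.** Let Assumption 1 hold. Let $f,g$ be real functions of $C^r$ norm at most $L$, where $r\ge1$, and let $\varepsilon=\|f-g\|_\infty>0$. For every integer $N\ge1$,
$$\Pr\big(W(f\circ D,g\circ D)\le c\,\sigma\,\varepsilon^{1+b/r}N^{-b}\big)\le e^{-N}.$$

*Proof.* Let $u=f-g$. After exchanging $f$ and $g$ if necessary, $\max u=\varepsilon$. If $u>\varepsilon/2$ everywhere, then the means differ by at least $\varepsilon/2$, and the claim holds for small $c$. Otherwise there is a segment $S\subset\mathcal X$ on which $u\ge\varepsilon/2$, with values $\varepsilon$ and $\varepsilon/2$ at its endpoints.

*Choosing $N$ cubes.* By (F2) on cubes of side $(\varepsilon/2L)^{1/r}$, we have $\operatorname{Lip}(u)\le C\varepsilon^{1-1/r}$. Let $\rho=c_1\varepsilon^{1/r}$. Let $U$ be the union of the closed axis-parallel cubes of side $\rho$ in $\mathcal X$ that meet $S$. This set is compact and connected, and $u\ge\varepsilon/4$ on it if $c_1$ is small.

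We have $\operatorname{osc}_Uf+\operatorname{osc}_Ug\ge\varepsilon/2$. Replacing $(f,g)$ by $(-g,-f)$ changes neither $u$ nor $W$, so we may assume that $\omega:=\operatorname{osc}_Uf\ge\varepsilon/4$. Since $\rho^r\le C\omega$, (F2) gives $\operatorname{Lip}(f|_K)\le C\omega/\rho$ on each of the cubes $K$ that form $U$.

Put $\gamma=\omega/(4N)$ and $z_i=\min_Uf+4i\gamma$ for $i=1,\dots,N$. By connectedness, $f$ takes the value $z_i$ in one of these cubes. The Lipschitz bound gives a subcube of side $c\rho/N$ on which $|f-z_i|\le\gamma$. Hence there are dyadic cubes $Q_i\subset U$, of a common side $\ell\ge c\rho/N$, such that
$$|f-z_i|\le\gamma\quad\text{on }Q_i.$$
These cubes are distinct, since the ranges of $f$ on them are disjoint.

*A triangular system.* Define
$$\theta_i(z)=\min\{(z-z_i+2\gamma)_+,\,4\gamma\},\qquad T_i=\int(\theta_i\circ f-\theta_i\circ g)\,p.$$
The functions $\theta_i$ increase on intervals with disjoint interiors, so $\sum_i\pm\theta_i$ is 1-Lipschitz for every choice of signs. Therefore,
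$$\|T\|_1\le2W(f\circ D,g\circ D). \tag{3}$$
Condition on all coefficients except $\xi'=(\xi_{Q_1},\dots,\xi_{Q_N})$. Then $T=A\xi'+T^0$, where $T^0$ is fixed and
$$A_{ij}=\sigma\ell^s\int(\theta_i\circ f-\theta_i\circ g)\,\psi_{Q_j}\,p_0.$$
If $j<i$, then $g<f\le z_i-3\gamma$ on $Q_j$, so $A_{ij}=0$. On $Q_i$ we have $g\le f-\varepsilon/4$, and hence
$$\theta_i\circ f-\theta_i\circ g\ge\min\{\gamma,\varepsilon/4\}\ge\varepsilon/(16N).$$
Thus $A$ is triangular, with diagonal entries at least $\mu:=c\sigma\ell^b\varepsilon/N$.

The conditional density of $T$ is at most $(2\mu)^{-N}$. An $\ell_1$ ball of radius $R$ has volume $(2R)^N/N!$. It follows that
$$\Pr\big(\|T\|_1\le N\mu/e^2\big)\le N^Ne^{-2N}/N!\le e^{-N}.$$
Since $N\mu\ge c\sigma\varepsilon^{1+b/r}N^{-b}$, Eq. 3 completes the proof. ∎

For $0<\beta<1$, write $P_\beta=P+\log(1/\beta)$.

**Theorem 1 (Discrepancy bounds the risk).** If Assumptions 1 and 2 hold, then with probability at least $1-\beta$ over $D$, for all $h,y\in\mathcal H$,
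$$\|h-y\|_\infty^{1+b/r}\le\frac{C\,P_\beta^{\,b}}{\sigma}\,\operatorname{sdisc}(h\circ D,y\circ D)^{1-ab}. \tag{4}$$

*Proof.* The scalar class $\mathcal F=\{\langle v,h\rangle:|v|=1,\ h\in\mathcal H\}$ has complexity $(CP,a)$. It suffices to prove Eq. 4 for $f,g\in\mathcal F$, with $W$ in place of $\operatorname{sdisc}$, and then take the supremum over $v$.

For $\eta=2^{-j}$, $j\ge1$, let $\mathcal F_j$ be an $\eta$-net of $\mathcal F$ of minimal size. Let $N_j=\lceil C_1P_\beta\eta^{-a}\rceil$, with $C_1$ so large that $|\mathcal F_j|^2e^{-N_j}\le\beta2^{-j}$. By Lemma 1 and a union bound, with probability at least $1-\beta$,
$$c\sigma\|f'-g'\|_\infty^{1+b/r}\le N_j^b\,W(f'\circ D,g'\circ D)\qquad\text{for all }j\text{ and all }f',g'\in\mathcal F_j.$$
Suppose that $W(f\circ D,g\circ D)\le\eta$. By Eq. 1, the nearest points $f',g'\in\mathcal F_j$ satisfy $W(f'\circ D,g'\circ D)\le3\eta$. Since $\|f-g\|_\infty\le\|f'-g'\|_\infty+2\eta$,
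$$\|f-g\|_\infty^{1+b/r}\le C\sigma^{-1}P_\beta^b\,\eta^{1-ab}.$$
Take the smallest admissible $\eta$, or let $\eta\to0$ if $W=0$. If $W>\frac12$, the claim follows from $\|f-g\|_\infty\le2L$. ∎

Compared with Eq. 2, the feature map, the idempotency assumption and the two auxiliary risks are gone. Eq. 4 also controls the distance between any two hypotheses that fit the data, which is the term that remains in the bound of [3].

**Optimality of the exponent.** As $a\to0$, Eq. 4 bounds $\|h-y\|_\infty$ by powers of the discrepancy that approach $r/(r+b)$. No larger power is possible in general.

Take $p_0=1$, an integer $k>s$ and $0<\rho\le2^{-k}$. Let $f_\rho$ be the sum of the bumps $\rho^r\psi(x/\rho-ie_1)$ over those $0\le i<2^k$ whose binary digit sum is even. Let $g_\rho$ be the sum over the remaining $i$. This one-parameter family satisfies Assumption 2 with $a$ arbitrarily small.

Let $\tau_u$ denote translation by $ue_1$. For a 1-Lipschitz $\theta$ with $\theta(0)=0$, and any $s'<s$,
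$$\int(\theta\circ f_\rho-\theta\circ g_\rho)\,p=\int\theta(\rho^r\psi(x/\rho))\Big[\prod_{j<k}(1-\tau_{2^j\rho})\,p\Big](x)\,dx=O(\rho^{r+d+s'}),$$
because the difference operator annihilates polynomials of degree less than $k$. On the other hand, $\|f_\rho-g_\rho\|_\infty=\rho^r\|\psi\|_\infty$.

**Corollary 1 (Simplicity hypothesis).** Let Assumption 1 hold, and fix a countable set of locally Lipschitz activation functions. Consider the class of all $C^\infty$ mappings $\mathcal X\to\mathbb R^m$, together with all feedforward networks that use these activations, of any depth, width and real weights. Almost surely, this class is identifiable under $D$. In particular, the only member that preserves $D$ is the identity.

*Proof.* Take $r=1$ and $a=1/(2b)$. Let $\mathcal H_j$ consist of the ball of radius $j$ in $C^{2bd}$ and the networks of size and weights at most $j$ that use the first $j$ activations. Each $\mathcal H_j$ satisfies Assumption 2. By Thm. 1 with $\beta\to0$, it is almost surely identifiable. Any two members of the class lie in a common $\mathcal H_j$. ∎

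Density preserving transformations still exist, as shown in [4, 5]. The corollary says that no nontrivial one is a network.

### 3.2 Finite samples

Let $\hat D$ and $\hat D^y$ be the empirical distributions of the inputs and of the outputs. Let $\hat h$ minimize $\operatorname{sdisc}(h\circ\hat D,\hat D^y)$ over $\mathcal H$, up to an error of $1/n$.

**Corollary 2.** In the setting of Thm. 1, let $D$ satisfy Eq. 4. Let $y$ be any measurable mapping with $|y|\le L$, and let $\lambda=\inf_{h\in\mathcal H}R_D[h,y]$. With probability at least $1-\beta$ over the samples,
$$R_D[\hat h,y]\le\lambda+C\Big(\frac{P_\beta^{\,b}}{\sigma}\Big)^{\frac r{r+b}}\Big(\lambda+\sqrt{P_\beta}\;n^{-\frac1{2+a}}\Big)^{\frac{(1-ab)r}{r+b}}.$$

*Proof.* On the line, $W$ is the $L^1$ distance between distribution functions. Hence $\mathbb E\,W(f\circ\hat D,f\circ D)\le L/\sqrt n$ for a fixed real $f$ with $|f|\le L$. By the bounded differences inequality, this distance exceeds its mean by $CLu/\sqrt n$ with probability at most $e^{-u^2}$.

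Apply this to an $n^{-1/(2+a)}$-net of the scalar projections of $\mathcal H\cup\{y\}$, and use Eq. 1. With $\zeta=\sqrt{P_\beta}\,n^{-1/(2+a)}$, we obtain, with probability at least $1-\beta$,
$$\sup_{h\in\mathcal H}\operatorname{sdisc}(h\circ\hat D,h\circ D)+\operatorname{sdisc}(\hat D^y,y\circ D)\le C\zeta. \tag{5}$$
For every $h^*\in\mathcal H$, the choice of $\hat h$ and the triangle inequality now give
$$\operatorname{sdisc}(\hat h\circ D,h^*\circ D)\le2R_D[h^*,y]+C\zeta.$$
Apply Eq. 4 to $\hat h$ and $h^*$, and use $R_D[\hat h,y]\le\|\hat h-h^*\|_\infty+R_D[h^*,y]$. Finally, take the infimum over $h^*$. ∎

Suppose that $y\in\mathcal H$, and let $\epsilon>0$. For networks with smooth activations, taking $r$ large and $a$ small gives risk $O(n^{-1/2+\epsilon})$. The same rate holds for an entire $C^r$ ball, once $r$ is large enough. For ReLU networks the rate is $O(n^{-1/(2(1+s+d))+\epsilon})$. For fixed $d,m,s,r,a,L,\nu$, the required sample size is polynomial in $P$, in $1/\sigma$ and in the inverse accuracy.

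## 4 Output-side domain adaptation

In the output-side problem of [1], the inputs come from a source distribution $D_S$ and the outputs come from $y_T\circ D_T$. The learner sees no inputs from $D_T$.

We take $D_S=D$ and let $D_T$ be an unknown reweighting of it. For a positive function $w$, let $D_w$ have density proportional to $wp$.

**Assumption 3.** $D_T=D_w$ for some $w\in\mathcal W$. Here $\mathcal W$ is a fixed class of measurable functions $\mathcal X\to[1/L,L]$ of complexity $(P,a)$.

**Theorem 2.** If Assumptions 1–3 hold with $r=1$, then with probability at least $1-\beta$ over $D$, for all $h,y_T\in\mathcal H$ and all admissible $D_T$,
$$\|h-y_T\|_\infty^{1+b}\le\frac{C\,P_\beta^{\,b}}{\sigma}\,\inf_{w'\in\mathcal W}\operatorname{sdisc}(h\circ D_{w'},\,y_T\circ D_T)^{1-ab}.$$

*Proof.* Enlarge $\mathcal W$ by allowing constant factors in $[1/(2L),2L]$. The new class has complexity $(CP,a)$ and values in $[c,C]$. Each of the distributions in the statement now has density exactly $wp$, for some $w$ in the class. For real functions $f,g$ and weights $w,w'$, put
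$$V=\sup_\theta\Big|\int\big(w\cdot(\theta\circ f)-w'\cdot(\theta\circ g)\big)\,p\Big|,$$
where $\theta$ is 1-Lipschitz and bounded by $2L$. When $wp$ and $w'p$ are probability densities, $V\le W(f\circ D_w,g\circ D_{w'})$. Changing any of $f,g,w,w'$ by $\eta$ in the supremum norm changes $V$ by at most $C\eta$.

We claim that Lemma 1 holds for $V$ when $r=1$. We use the notation of its proof.

If $u>\varepsilon/2$ everywhere, take $\theta(z)=\min\{(z-\max g)_+,2L\}$. Then $\theta\circ g=0$, while $\theta\circ f\ge\varepsilon/4$ within distance $\varepsilon/(4L)$ of a maximizer of $g$. Hence $V\ge c\varepsilon^{1+d}$, which suffices.

Otherwise, construct $U$ as before, exchanging the weights whenever $f$ and $g$ are exchanged. Take $\gamma=\varepsilon/(16N)$ instead of $\omega/(4N)$. The levels $z_i$ are still attained in $U$. Since $f$ is $L$-Lipschitz, the cubes $Q_i$ can still be chosen with side $\ell\ge c\varepsilon/N$. Put
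$$T_i=\int\big(w\cdot(\theta_i\circ f)-w'\cdot(\theta_i\circ g)\big)\,p.$$
Then $\|T\|_1\le V$, since $\sum_i\theta_i\le\varepsilon/4\le2L$. On $Q_j$ with $j\le i$ we have $g\le z_i+\gamma-\varepsilon/4\le z_i-3\gamma$, so $\theta_i\circ g=0$. The function $\theta_i\circ f$ vanishes on $Q_j$ for $j<i$ and is at least $\gamma$ on $Q_i$. The matrix $A$ is again triangular, with diagonal entries at least $c\sigma\ell^b\varepsilon/N$, and the claim follows.

Now repeat the proof of Thm. 1 with $V$ in place of $W$, using nets of the pairs $(f,w)$. These nets have at most $\exp(CP\eta^{-a})$ elements. ∎

The output-side bounds of [1] use source labels, and they contain the distance between the best source and target hypotheses, which the learner cannot measure. The right-hand side of Thm. 2 depends only on the distributions of the source inputs and the target outputs. The price is the assumption that the target function and the shift belong to classes of low complexity.

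## 5 The smoothness threshold

We now ask how simple a mapping has to be, when simplicity is measured by smoothness alone. To avoid boundary effects, we replace Assumption 1 by the following.

**Assumption 4.** The base density extends by zero to a function in $C^\infty(\mathbb R^d)$, and it is positive on $(0,1)^d$.

In this section, constants may also depend on $p_0$, $\sigma$ and the ball $\Omega$ below. We write $C_\xi$ for a finite random constant. For $1\le m\le d$, put
$$t=t_m=s+\frac{d-m}2.$$

### 5.1 Above the threshold

Let $\Omega\subset\mathbb R^m$ be an open ball, and let $\Omega/k$ be the concentric ball whose radius is $k$ times smaller. Let $\mathcal S=\mathcal S(r,L,\Omega)$ consist of the mappings $h:\mathcal X\to\mathbb R^m$ such that $\|h\|_{C^r}\le L$ and the $m$-th singular value of $\nabla h(x)$ is at least $1/L$ whenever $h(x)\in\Omega$.

**Lemma 2.** Let Assumption 4 hold, and let $r>\max\{d/m,\,t+1\}$. There is $\alpha>0$ such that, almost surely, for all $h,y\in\mathcal S$ and all $x$ with $h(x)\in\Omega/4$,
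$$p_0(x)\,|h(x)-y(x)|\le C_\xi\,W(h\circ D,y\circ D)^\alpha.$$

*Proof.* We test the output distributions at a small dyadic scale $\delta$. Distinct mappings will differ there by roughly $\delta^t$. A net that is fine enough to preserve this difference deterministically can be too large for a union bound. Steps 2 and 3 show that a net of precision slightly below $\delta$ suffices.

Choose $0<\tau<r-1-t$ such that $(1+\tau)d/r\le m-\tau$. Put
$$\kappa=\frac{\tau}{4(r+d+2)},\qquad\bar\delta=\delta^{1-\kappa}.$$

*Step 1: Test functions.* Fix an integer $J$ with $\kappa J\ge m+r$. Let $\chi$ be smooth, supported in the unit ball of $\mathbb R^m$, and equal to $1$ on the ball of radius $\frac12$. Put $\varphi=\partial_1^J(\chi(z)z_1^J/J!)$. Then $\varphi=1$ on the ball of radius $\frac12$.

Let $\mathcal Z$ be a maximal $\delta/4$-separated subset of $\Omega/2$, so that $|\mathcal Z|\le C\delta^{-m}$. With $\varphi_z=\varphi((\cdot-z)/\delta)$, define
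$$T(h,q)=\Big(\delta^{-m}\int(\varphi_z\circ h)\,q\Big)_{z\in\mathcal Z},\qquad\|v\|_\delta=\delta^{m/2}|v|\le C\max_z|v_z|.$$

For $h\in\mathcal S$, $z\in\mathcal Z$ and small $\delta$,
$$\operatorname{vol}\{x\in\mathcal X:|h(x)-z|\le2\delta\}\le C\delta^m. \tag{6}$$
Indeed, since $r>1$, we can divide $\mathcal X$ into $C$ cubes on each of which $\nabla h$ varies by at most $1/(2L)$. Suppose that one of them contains a point $x_0$ with $h(x_0)\in\Omega$, and let $\Pi$ be the orthogonal projection onto $\ker\nabla h(x_0)$. On that cube, $x\mapsto(h(x),\Pi x)$ has a $2L$-Lipschitz inverse, which gives Eq. 6.

Let $h\in\mathcal S$, and let $h'$ be any mapping with $\|h-h'\|_\infty\le\eta\le\delta$. The function $\varphi_z\circ h-\varphi_z\circ h'$ is bounded by $C\eta/\delta$ and is supported in the set in Eq. 6. Hence,
$$\|T(h,q)-T(h',q)\|_\delta\le C\|q\|_\infty\,\eta/\delta. \tag{7}$$

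We also need a matrix bound. Let $F_z$, $z\in\mathcal Z$, be functions bounded by $M$. Suppose that their supports have volume at most $C\delta^m$, and that each point lies in at most $C$ of the supports. Let
$$A_{zQ}=\sigma\delta^{-m}\ell(Q)^s\int F_z\psi_Qp_0, \tag{8}$$
where $Q$ ranges over a family of dyadic cubes of side at most $\ell_0$. For $F=\sum_zu_zF_z$ we have $\|F\|_2^2\le CM^2\delta^m|u|^2$. By Cauchy–Schwarz on each cube,
$$|A^\top u|^2\le C\delta^{-2m}\sum_{\text{dyadic }\ell\le\ell_0}\ell^{2s+d}\,\|F\|_2^2.$$
Therefore,
$$\|A\|\le CM\delta^t(\ell_0/\delta)^{s+d/2}. \tag{9}$$

*Step 2: The coarse part of the density.* Write $p=p^-+p^+$, where
$$p^+=\sigma p_0\sum_{\ell(Q)\le\bar\delta}\ell(Q)^s\xi_Q\psi_Q.$$
The function $p^-$ is smooth on $\mathbb R^d$ and supported in $\mathcal X$. Its derivatives of order $n$ are bounded by $C_n\bar\delta^{-n}$.

Extend $h\in\mathcal S$ to $\mathbb R^d$ with $C^r$ norm at most $C$. Convolve it, at scale $\bar\delta$, with a smooth compactly supported kernel that reproduces polynomials of degree at most $\lceil r\rceil$. The result $\tilde h$ satisfies
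$$\|h-\tilde h\|_\infty\le C\bar\delta^{\,r}\le\delta,\qquad\|\nabla h-\nabla\tilde h\|_\infty\le C\bar\delta^{\,r-1},\qquad\|\partial^n\nabla\tilde h\|_\infty\le C_n\bar\delta^{-n}.$$
On $\{x\in\mathcal X:|\tilde h(x)-z|\le\delta\}$, the $m$-th singular value of $\nabla\tilde h$ is thus at least $1/(2L)$. The vector field $V=\nabla\tilde h^\top(\nabla\tilde h\nabla\tilde h^\top)^{-1}e_1$ is smooth near this set. On the set it satisfies $\nabla\tilde h\,V=e_1$ and $|\partial^nV|\le C_n\bar\delta^{-n}$.

For smooth $\Phi$ supported in the unit ball and smooth $q$ supported in $\mathcal X$, integration by parts gives
$$\int(\partial_1\Phi)\Big(\frac{\tilde h-z}\delta\Big)\,q=-\delta\int\Phi\Big(\frac{\tilde h-z}\delta\Big)\operatorname{div}(Vq).$$
Applying this $J$ times, we get $|T(\tilde h,p^-)_z|\le C\delta^{-m}(\delta/\bar\delta)^J\le C\delta^r$. By Eq. 7, for all $h\in\mathcal S$,
$$\|T(h,p^-)\|_\delta\le C\delta^r+C\bar\delta^{\,r}/\delta\le C\delta^{t+\tau/2}. \tag{10}$$

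*Step 3: The fine part, by chaining.* Let $\eta_i=2^{-i}\delta^{1+\tau}$ for $0\le i\le I$, where $I$ is the first index with $\eta_I\le\delta^r$. Then $I\le C\log(1/\delta)$. By (F1), there are $\eta_i$-nets $\mathcal N_i\subset\mathcal S$ with $\log|\mathcal N_i|\le C\eta_i^{-d/r}$. Let $\pi_ih$ be a point of $\mathcal N_i$ nearest to $h$.

Consider $g\in\mathcal N_i$ and $g'\in\mathcal N_{i-1}$ at distance at most $3\eta_i$. Then $T(g,p^+)-T(g',p^+)=A\xi$, where $A$ has the form of Eq. 8 with $M=C\eta_i/\delta$ and $\ell_0=\bar\delta$. By Eq. 9, $\|A\|\le C\delta^{t-\tau/4}\eta_i/\delta$.

Apply the first bound in (F3) with $u^2=C\eta_i^{-d/r}$, and take a union bound over the pairs and over $i$. Outside an event of probability $2I\exp(-\delta^{-d/r})$, for all $h\in\mathcal S$ and $1\le i\le I$,
$$\|T(\pi_ih,p^+)-T(\pi_{i-1}h,p^+)\|_\delta\le C\delta^{t-\tau/4}\Big(\frac{\eta_i}\delta+\delta^{m/2-1}\eta_i^{1-d/(2r)}\Big).$$

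The first term in parentheses is at most $\delta^\tau$. The second is monotone in $\eta_i\in[\delta^r/2,\delta^{1+\tau}]$, so it suffices to check the endpoints. At $\delta^{1+\tau}$ it equals $\delta^{\tau+(m-(1+\tau)d/r)/2}\le\delta^\tau$. At $\delta^r/2$ it is at most $C\delta^{r-1-(d-m)/2}\le C\delta^\tau$.

Sum over $i$, use Eq. 7 to pass from $\pi_Ih$ to $h$, and add Eq. 10 for $h$ and for $\pi_0h$. This gives
$$\|T(h,p)-T(\pi_0h,p)\|_\delta\le C\delta^{t+\tau/2}\qquad\text{for all }h\in\mathcal S. \tag{11}$$

*Step 4: Separation on the net.* Put $\rho=\delta^\kappa$. Call a pair $g,g'\in\mathcal N_0$ *separated* if there is $x_0$ with
$$g(x_0)\in\Omega/3,\qquad p_0(x_0)|g(x_0)-g'(x_0)|\ge\rho.$$
The functions $p_0,g,g'$ are bounded and Lipschitz. For small $\delta$, there is therefore a ball $B\subset\mathcal X$ of radius $c\rho$ around $x_0$ such that
$$p_0\ge c\rho\ \text{ on }B,\qquad g(B)\subset\Omega/2,\qquad\operatorname{dist}(g(B),g'(B))\ge c\rho>2\delta.$$

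Consider the dyadic cubes $Q\subset B$ of side $c'\delta$. Here $c'$ is a fixed power of two, so small that $g$ varies by at most $\delta/4$ on each cube. There are at least $c(\rho/\delta)^d$ such cubes. Condition on all other coefficients. Then $T(g,p)-T(g',p)=A\xi-v$, where $v$ is fixed and $A$ has the form of Eq. 8 with $F_z=\varphi_z\circ g-\varphi_z\circ g'$. By Eq. 9, $\|A\|\le C\delta^t$.

For each such $Q$ there is $z\in\mathcal Z$ with $|g-z|\le\delta/2$ on $Q$. For this $z$ we have $F_z=1$ on $Q$, so $A_{zQ}\ge c\rho\delta^{s+d-m}$. Hence,
$$\|A\|_{\rm HS}^2\ge c\rho^{d+2}\delta^{2t-m}\ge c\delta^{2t-m+\tau/4}.$$
By the second bound in (F3),
$$\|T(g,p)-T(g',p)\|_\delta\ge c\delta^{t+\tau/8}, \tag{12}$$
except with probability $2\exp(-c\delta^{-m+\tau/4})$. There are at most $\exp(C\delta^{-m+\tau})$ separated pairs.

*Step 5: Conclusion.* The total failure probabilities in Steps 3 and 4 are summable over dyadic $\delta$. By the Borel–Cantelli lemma, Eqs. 11 and 12 almost surely hold for all dyadic $\delta\le\delta_0(\xi)$.

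Let $h,y,x$ be as in the statement, and let $\varepsilon=p_0(x)|h(x)-y(x)|>0$. If $2\delta^\kappa\le\varepsilon$ and $\delta$ is small, then the pair $\pi_0h,\pi_0y$ is separated. Therefore,
$$c\delta^{t+\tau/8}-C\delta^{t+\tau/2}\le\|T(h,p)-T(y,p)\|_\delta\le C\delta^{-m-1}W(h\circ D,y\circ D).$$
After decreasing $\delta_0$, this implies $W(h\circ D,y\circ D)\ge\delta^{m+r}$. Take the largest dyadic $\delta\le\min\{\delta_0,(\varepsilon/2)^{1/\kappa}\}$. Since $\varepsilon\le C$, the claim follows with $\alpha=\kappa/(m+r)$. ∎

### 5.2 Below the threshold

There are two obstructions. The first is that integrating out a variable makes the random density smoother by half a derivative.

**Lemma 3.** Under Assumption 4, the marginal density of $(x_1,\dots,x_m)$ under $D$ almost surely belongs to $C^{t'}$ for every $0<t'<t_m$.

*Proof.* Up to normalization, the marginal density is a smooth function plus $\sigma\sum_\ell q_\ell$, where $\ell$ ranges over the dyadic scales and
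$$q_\ell(z)=\ell^s\sum_{\ell(Q)=\ell}\xi_Q\int(\psi_Qp_0)(z,x')\,dx'.$$
Near a fixed $z$, at most $\ell^{-(d-m)}$ terms are nonzero. The derivatives of order $n$ of each term are bounded by $C_n\ell^{s+d-m-n}$. By Hoeffding's inequality,
$$|\partial^nq_\ell(z)|\le C_n\ell^{t-n}\log(2/\ell),$$
except with probability $2\exp(-\log^2(2/\ell))$.

Take a union bound over a grid of mesh $\ell^{d+1}$. The deterministic bound $|\partial^{n+1}q_\ell|\le C_n\ell^{s-n-1}$ extends the estimate to all $z$. By the Borel–Cantelli lemma, it holds for all $n\le\lceil t\rceil$ and all small $\ell$. Interpolating between integer orders gives $\|q_\ell\|_{C^{t'}}\le C_\xi\ell^{t-t'}\log(2/\ell)$, which is summable. ∎

The second obstruction does not involve the perturbation. Its proof adapts Whitney's function that is not constant on a connected set of critical points [19].

**Lemma 4.** Let $D$ be any distribution on $\mathcal X$ with a bounded density, and let $0<r<d$. There are real functions $h_1,h_2\in C^r$ with $h_1\circ D=h_2\circ D$ and $R_D[h_1,h_2]>0$.

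*Proof.* Construct a Cantor set in $[0,1]$ by removing, at step $n\ge1$, an open interval of length $c2^{-n}n^{-2}$ from the middle of each remaining interval. Let $K$ be its $d$-th Cartesian power. For small $c$, we have $\mu:=D(K)\ge\frac34$.

The nested cubes of the construction encode the points of $K$ as sequences over $2^d$ symbols. Order $K$ lexicographically, and put
$$u(x)=D\{x'\in K:x'\preceq x\}/\mu.$$
Since $D$ has no atoms, $u$ is uniform on $[0,1]$ under $D(\cdot\mid K)$. If the codes of $x$ and $x'$ first differ in position $n$, then $|u(x)-u(x')|\le C2^{-dn}$ and $|x-x'|\ge c2^{-n}n^{-2}$. Since $r<d$,
$$|u(x)-u(x')|\le C|x-x'|^r\qquad\text{on }K. \tag{13}$$

We use Whitney's extension theorem, with all derivatives of positive order set to zero on $K$ [20, Ch. VI, Thm. 4]. It gives a linear operator $E$ that extends every function satisfying Eq. 13 to a function in $C^r(\mathbb R^d)$. Each value of $Ef$ is a combination of values of $f$, with nonnegative coefficients whose sum is at most one.

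Let $\mathcal Q$ be the set of nondecreasing 2-Lipschitz functions $F:[0,1]\to[0,1]$ with $F(0)=0$ and $F(1)=1$. It is convex and compact in the supremum norm. For $(F_1,F_2)\in\mathcal Q^2$, put
$$h_1=E(F_1\circ u),\qquad h_2=E(F_2\circ(1-u)).$$
These are $C^r$ functions with values in $[0,1]$. Let $D'$ be the restriction of $D$ to $\mathcal X\setminus K$, a measure of mass $1-\mu$. Let $U$ be the uniform distribution on $[0,1]$. Define the probability measures
$$\nu_1=\frac{(2\mu-1)U+h_2\circ D'}{\mu},\qquad\nu_2=\frac{(2\mu-1)U+h_1\circ D'}{\mu}.$$
Both dominate $\frac23U$, so their quantile functions lie in $\mathcal Q$. This defines a map $\mathcal Q^2\to\mathcal Q^2$. It is continuous: changing $F_1,F_2$ by at most $\eta$ changes $h_1,h_2$, and hence the quantile functions, by at most $\eta$.

By Schauder's theorem, this map has a fixed point. At the fixed point, $h_i$ maps $D(\cdot\mid K)$ to $\nu_i$. Therefore,
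$$h_1\circ D=(2\mu-1)U+h_1\circ D'+h_2\circ D'=h_2\circ D.$$
On the set $\{x\in K:u(x)<\frac14\}$, which has positive mass, $h_1<\frac12<h_2$. ∎

### 5.3 The exact threshold

**Theorem 3 (Smoothness threshold).** Under Assumption 4, the following hold almost surely, for all $r>1$.

(a) For every $m\ge1$, the class $C^r(\mathcal X;\mathbb R^m)$ is identifiable under $D$ if
$$r>\max\Big\{d,\ s+\frac{d+1}2\Big\}.$$
It is not identifiable if the reverse strict inequality holds.

(b) For $2\le m\le d$, the class of mappings in $C^r(\mathcal X;\mathbb R^m)$ whose Jacobian has rank $m$ everywhere is identifiable under $D$ if
$$r>s+1+\frac{d-m}2.$$
It is not identifiable if the reverse strict inequality holds.

*Proof.* The classes shrink as $r$ grows, so it suffices to consider rational $r$. We work on the event of probability one on which Lemmas 2 and 3 hold for all $m\le d$, all admissible rational $r$, all integers $L$, and all balls $\Omega$ with rational center and radius.

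*Identifiability in (a).* By considering coordinates, we may take $m=1$. The condition on $r$ is then that of Lemma 2, since $t_1+1=s+(d+1)/2$. Suppose that $h\circ D=y\circ D$ and that $O=\{x\in(0,1)^d:h(x)\ne y(x)\}$ is nonempty.

If both gradients vanish on $O$, then $(h-y)^2$ has zero gradient on $(0,1)^d$. In that case $h-y$ is a nonzero constant, which contradicts the equality of the means. After exchanging $h$ and $y$ if necessary, $h(O)$ therefore contains an interval.

By the Morse–Sard theorem [21], the critical values of a real function of $d$ variables with $d$ continuous derivatives form a null set. Since $r>d$, the critical values of $h$ and $y$ on $\mathcal X$ form a compact null set. Choose $x\in O$ such that $h(x)$ is outside this set. Choose a rational interval $\Omega$ whose closure avoids the set, with $h(x)\in\Omega/4$. By compactness, $h,y\in\mathcal S(r,L,\Omega)$ for some $L$. Lemma 2 gives $h(x)=y(x)$, a contradiction.

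*Non-identifiability in (a).* It suffices to give scalar examples. For $r<d$, use Lemma 4. For $r<t_1+1$, let $F$ be the distribution function of $x_1$ under $D$. By Lemma 3, $F\in C^r$. The distinct functions $F(x_1)$ and $1-F(x_1)$ both have the uniform output distribution.

*Identifiability in (b).* For $m\ge2$ we have $d/m\le1+(d-m)/2<t_m+1$, so Lemma 2 applies. Any two mappings in the class belong to some $\mathcal S(r,L,\Omega)$ such that $\Omega/4$ contains their ranges. If their output distributions agree, then they agree on $(0,1)^d$, and hence on $\mathcal X$.

*Non-identifiability in (b).* Choose a non-integer $t'\in(r-1,t_m)$ and a closed ball $B\subset(0,1)^m$. By Lemma 3, the marginal density $q$ of $y(x):=(x_1,\dots,x_m)$ belongs to $C^{t'}$. It is positive on $B$. For such a density, the theorem of Dacorogna and Moser [22, Thm. 1] gives a diffeomorphism $\Phi:B\to B$ with $\Phi,\Phi^{-1}\in C^{t'+1}$ and $\det\nabla\Phi$ proportional to $q$.

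Let $\Theta$ rotate the first two coordinates about the center of $B$, by an angle that depends smoothly on the distance from the center. Choose the angle to vanish near the center and near $\partial B$, but not everywhere. Then $\Theta$ preserves volume and is not the identity. Hence $\Psi=\Phi^{-1}\circ\Theta\circ\Phi$, extended by the identity outside $B$, is a nontrivial $C^r$ diffeomorphism that preserves $q$. The mappings $y$ and $\Psi\circ y$ are distinct, have rank $m$, and have the same output distribution. ∎

The threshold also governs learning from samples. Above the threshold in (a), the map $h\mapsto h\circ D$ is continuous and injective on each closed $C^r$ ball. Such a ball is compact in the supremum norm, so the inverse is uniformly continuous with respect to $\operatorname{sdisc}$. Eq. 5 requires neither Assumption 1 nor $ab<1$, so distribution matching is uniformly consistent on the ball. Below the threshold, two different targets generate identically distributed data, and no algorithm is consistent for both.

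## 6 Conclusion

For a randomly perturbed input distribution, matching the output distribution suffices to learn a simple mapping. Aligned pairs, auxiliary distributions, cycle consistency and invertibility are not needed. This establishes the simplicity hypothesis in a smoothed model, with rates, and identifies the smoothness at which it stops being true.

The results are statistical. They do not provide an efficient algorithm for minimizing the discrepancy, and their constants, as well as the exponent for ReLU networks, deteriorate with the dimension. Thm. 3 leaves open the behavior exactly at the threshold.
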